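# Spectral Bias Beyond the Kernel Regime: A Liouville Theorem for MSE Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) explains spectral bias when the kernel stays close to its initial value. We prove a lower bound on the trained kernel that needs no such closeness. It applies to shallow networks on normalized inputs with erf, sine, Gaussian or smoothed ReLU activation, at every scaling from NTK to mean-field. The key is an exact formula for the Jacobian of gradient flow, which shows that training can concentrate the hidden units only by increasing their norms. While the mean squared weight has grown by at most $A$, an eigenvalue $\epsilon$ of the analytical NTK can fall no lower than roughly $\epsilon^{O(A)}$. This holds at polynomial width and for times proportional to the width. It follows that the top eigenfunctions of the NTK are still learned during feature learning. On a finite training set, noiseless mean-field training converges exponentially to zero loss whenever the mean squared weight stays bounded on an explicit time interval.

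## 1 Introduction

Neural networks trained by gradient methods fit slowly varying parts of the target before oscillatory ones (Rahaman et al., 2019; Basri et al., 2019). The standard explanation uses the Neural Tangent Kernel of Jacot et al. (2018). If the tangent kernel $K_t$ stays near its infinite-width value $K^\infty$, then each eigenfunction of $K^\infty$ is learned at a rate given by its eigenvalue.

Bowman and Montúfar (2022a) asked how much the NTK can say away from heavy overparameterization. They proved spectral bias for the test residual of an underparameterized network of width $m$, along directions whose eigenvalue is large compared with $K_t-K^\infty$. Their bounds are informative for $t\ll\sqrt m$. They also proposed working with the adapted kernel $K_{t_0}$, and left this open because it depends on the training data.

Once features are learned, $K_t-K^\infty$ is of order one and perturbation theory gives no lower bound on $K_t$. Hidden units can in general coalesce at bounded weights, so that a wide network behaves like a narrow one (Fukumizu and Amari, 2000). What, then, remains of the NTK spectrum?

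We show that for several classical activations, coalescence at bounded weights is obstructed by a conservation law. Their units are harmonic functions of their own weights, for a fixed weighted Laplacian. Gradient flow is therefore almost incompressible, whatever the data and the residual. Configurations with a degenerate kernel occupy so little volume that an almost incompressible flow is unlikely to reach them.

### 1.1 Related Work

Spectral bias on the training set was established by Arora et al. (2019) and Cao et al. (2021), and off the training set by Bowman and Montúfar (2022a,b). Boix-Adserà and Littwin (2023) gave tight conditions for linearizing a general model, and Nguyen and Mücke (2023) reduced the width needed for kernel rates. All of these works keep the kernel nearly constant. Outside that regime, Luo et al. (2019) showed that high frequencies change slowly along bounded trajectories. We prove the complementary statement that low frequencies must be learned.

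For noiseless mean-field training, Chizat and Bach (2018) and Petit et al. (2026) show that if the infinite-width flow converges, then its limit is globally optimal; see also Wojtowytsch (2020). These results cover more activations than ours, but they give no rate and no bound on the width. We replace convergence by a second moment bound on a finite interval and obtain both. Exponential rates are known for linearly independent inputs (Chen et al., 2022) and for linear networks (Zhang and Peyré, 2026). Glasgow et al. (2025) and Glasgow and Bruna (2026) reach polynomial width under stability or rate assumptions on the infinite-width flow. Our argument does not use that flow. With injected noise, entropy arguments yield global convergence (Mei et al., 2018; Nitanda et al., 2022; Tsipory et al., 2026). Here the only randomness in the dynamics is the initialization.

The idea of exploiting harmonicity goes back to Andoni et al. (2014), who used complex weights, and Panigrahy et al. (2017), who designed activations to imitate Earnshaw's theorem. They used it to study local minima, whereas we use it to control the law of the trajectory. Our small-ball estimate is in the spirit of Carbery and Wright (2001) and Nazarov et al. (2003).

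### 1.2 Our Contributions

- Lemma 2.3 computes the Jacobian determinant of training exactly, at every width.
- Theorem 3.1 bounds the trained kernel from below in terms of the analytical NTK and the growth of the weights. Its constants do not depend on the input dimension or the sample size.
- Theorem 3.3 deduces spectral bias for the test residual during feature learning. In the NTK parameterization, Corollary 3.4 needs no hypothesis on the weights up to any fixed multiple of time $m$.
- Theorem 3.5 shows that bounded weights imply exponential convergence to zero training loss at polynomial width.

We do not prove that the weights stay bounded in the mean-field scaling. We show that their growth is the only obstruction to convergence.

## 2 Gradient Dynamics and Volume

### 2.1 Notations

For $v,v'\in\mathbb R^n$ let $\langle v,v'\rangle_{\mathbb R^n}=\frac1n\sum_i v_iv_i'$, with norm $\|\cdot\|_{\mathbb R^n}$. Unmarked norms are Euclidean or Frobenius. We write $\gamma$ for the standard Gaussian measure in any dimension.

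Let $X=S^{d-1}$, and let $\mathcal M$ be the set of signed measures on $X$ of total variation at most one. For a kernel $K$ put
$$K[\nu]=\iint K(x,x')\,d\nu(x)\,d\nu(x').$$
The constants $c,C>0$ depend only on the activation and on the label bound $B$ below. They may change from line to line.

### 2.2 Gradient Dynamics and the Tangent Kernel

Write $\tilde x=(x,1)$ and $u_j=(w_j,b_j)\in\mathbb R^{d+1}$, and let $U$ be the matrix with rows $u_j$. The network is
$$f(x;\theta)=\frac{\alpha}{m}\sum_{j=1}^m a_j\,\sigma(\langle u_j,\tilde x\rangle)+b_0,\qquad \theta=(a,U,b_0),\qquad 1\le\alpha\le\sqrt m .$$
Given data $(x_i,y_i)_{i\le n}$, let $\hat r=(f(x_i;\theta)-y_i)_i$ and $\Phi=\frac12\|\hat r\|_{\mathbb R^n}^2$. All parameters are trained:
$$\partial_t(a,U)=-\frac m{\alpha^2}\,\partial_{(a,U)}\Phi,\qquad \partial_tb_0=-\partial_{b_0}\Phi .$$
The choice $\alpha=\sqrt m$ is the model of Bowman and Montúfar (2022a), and $\alpha=1$ is the mean-field model. The scale $\alpha$ is that of Chizat et al. (2019).

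The kernel of the outer layer and the full tangent kernel are
$$K_t^{\rm out}(x,x')=1+\frac1m\sum_j\sigma(\langle u_j,\tilde x\rangle)\sigma(\langle u_j,\tilde x'\rangle),$$
$$K_t(x,x')=K_t^{\rm out}(x,x')+\frac{\langle\tilde x,\tilde x'\rangle}m\sum_ja_j^2\,\sigma'(\langle u_j,\tilde x\rangle)\sigma'(\langle u_j,\tilde x'\rangle).$$
The analytical NTK is $K^\infty=\mathbb E_{\theta_0\sim\gamma}K_0$. Let $G_t=\frac1n(K_t(x_i,x_{i'}))_{i,i'}$, and define $G_t^{\rm out}$ and $G^\infty$ in the same way.

For every $\alpha$ we have $\partial_t\hat r_t=-G_t\hat r_t$, and
$$-\partial_t\Phi=\langle\hat r_t,G_t\hat r_t\rangle_{\mathbb R^n}\ge\frac{\alpha^2}m\|\partial_t\theta_t\|^2. \tag{1}$$
By Cauchy–Schwarz,
$$\|\theta_t-\theta_s\|^2\le\frac m{\alpha^2}(t-s)\,\Phi(\theta_s)\qquad(s\le t), \tag{2}$$
so the flow exists for all $t\ge0$.

### 2.3 A Liouville Formula

Two assumptions are in force throughout.

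**Assumption 2.1.** The inputs lie on $S^{d-1}$, and $|y_i|\le B$.

**Assumption 2.2.** The activation is entire and real on $\mathbb R$, and $\sigma',\sigma''$ are bounded on $\mathbb R$. It satisfies $|\sigma(\zeta)|\le C(1+|\zeta|)e^{(\operatorname{Im}\zeta)^2}$ on $\mathbb C$. For some $c_0\in\mathbb R$ and $c_1\ge0$,
$$\sigma''(s)+c_1s\,\sigma'(s)+c_0\,\sigma(s)=0. \tag{3}$$

The following activations qualify.

| Activation | $c_1$ | $c_0$ |
|---|---|---|
| $\operatorname{erf}(s)$ | 2 | 0 |
| $\sin s$ | 0 | 1 |
| $e^{-s^2/2}$ | 1 | 1 |
| smoothed ReLU, $\mathbb E\max(s+Z,0)$ with $Z\sim N(0,1)$ | 1 | −1 |

**Lemma 2.3.** Let $V(\theta)=c_0\|a\|^2+c_1\|U\|^2$. For all data, all $\theta_0$ and all $t\ge0$,
$$\det\frac{\partial\theta_t}{\partial\theta_0}=\exp\Big(V(\theta_0)-V(\theta_t)-\int_0^t\operatorname{tr}G_s\,ds\Big).$$

The proof is in Appendix A. For a general activation and $\alpha=1$, each of the $m$ units can contribute order one per unit time to the logarithm of this determinant. Under (3), these contributions sum to a total derivative. The only term that accumulates is the trace, and
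$$1\le\operatorname{tr}G_t\le C(1+\|\theta_t\|^2/m). \tag{4}$$
This cost is shared among all $m$ units.

**Observation 2.4.** *For times up to the order of the width, the volume lost per unit is controlled by the size of the weights. It does not depend on how far the units have travelled.*

## 3 Main Results

From now on $\theta_0\sim\gamma$, independently of the data. We measure the growth of the weights by
$$\xi(t)=\max\Big\{\frac{\|U_t\|^2-\|U_0\|^2}m,\ \frac{\|a_t\|^2+b_0(t)^2}m\Big\}.$$
For $A\ge1$ define
$$\tau_A=\inf\Big\{t\ge0:\ \xi(t)>A\ \text{ or }\int_0^t\operatorname{tr}G_s\,ds>Am\Big\}.$$
Only averages over the units appear, and $A$ may be large. If $\sigma$ is bounded, then $\operatorname{tr}G_t\le C(1+\xi(t))$, so the second condition cannot stop the process before time $cm$.

For $\epsilon\in(0,\frac12]$ put
$$L=A+\log(1/\epsilon),\qquad \beta(A,\epsilon)=\exp\big(-C_*L\,(A+\log L)\big),$$
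where $C_*$ is a sufficiently large constant depending only on $\sigma$ and $B$. In the range $\log\log(1/\epsilon)\le A\le\log(1/\epsilon)$ we have $\beta\ge\epsilon^{6C_*A}$.

**Theorem 3.1.** Let $\beta=\beta(A,\epsilon)$ and $m\ge d^3/\beta$. For every training set and every $\alpha\in[1,\sqrt m]$, the following holds with probability at least $1-e^{-2Am}$. For all $t<\tau_A$ and all $\nu\in\mathcal M$,
$$K^\infty[\nu]\ge\epsilon\quad\Longrightarrow\quad K_t[\nu]\ge K_t^{\rm out}[\nu]\ge\beta .$$

The proof occupies Appendices B and C. The measure $\nu$ may depend on the data and on the whole trajectory.

Because the failure probability is so small, the theorem extends to any initial law with density at most $e^{Am}$ relative to $\gamma$, with failure probability $e^{-Am}$. This covers independent uniform entries of unit variance once $A\ge Cd$. In particular, the initial law need not have full support.

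For a probability measure $\rho$ on $X$, let $T_Kg=\int K(\cdot,x)g(x)\,d\rho(x)$ act on $L^2(\rho)$, whose norm is $\|\cdot\|_2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $T_{K^\infty}$, with orthonormal eigenfunctions $\phi_k$. Let $P_k$ project onto $\operatorname{span}\{\phi_1,\dots,\phi_k\}$.

**Corollary 3.2.** On the event of Theorem 3.1, for every $\rho$, every $t<\tau_A$ and every $k$ with $\sigma_k\ge\epsilon$, the $k$th eigenvalue of $T_{K_t}$ is at least $\beta$.

Indeed, take $\nu=g\rho$ for unit vectors $g$ in the range of $P_k$, and apply the Courant–Fischer theorem. This bounds the population spectrum of the data-dependent kernel from below, with no condition on $n$.

### 3.1 Underparameterized Regime

Let $x_1,\dots,x_n$ be independent samples from $\rho$, and let $y_i=f^*(x_i)$ with $|f^*|\le B$. Write $f_t=f(\cdot;\theta_t)$ and $r_t=f_t-f^*$. A *cap* is the intersection of $X$ with a half-space. Set
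$$\omega_k=\sup_{Q\text{ a cap}}\|(I-P_k)1_Q\|_2,\qquad S=\alpha(d+A)+\|\hat r_0\|_{\mathbb R^n}.$$

**Theorem 3.3.** Let $\beta=\beta(A,\epsilon)$, $m\ge d^3/\beta$ and $\delta\in(0,1)$. With probability at least $1-\delta-e^{-2Am}$ there is a set of times $\mathcal E$, of Lebesgue measure at most $1/\beta$, such that for all $t\in[0,\tau_A)\setminus\mathcal E$ and all $k$,
$$\|P_kr_t\|_2\le\frac1{\sqrt{\sigma_k}}\Big(\sqrt\epsilon\,\|\hat r_0\|_{\mathbb R^n}+CS\sqrt{\frac{d\log(2n/\delta)}n}\Big).$$
Moreover, $\|(I-P_k)f_t\|_2\le CS\omega_k$ for all $t<\tau_A$ and all $k$.

The proof is in Appendix D. The first inequality bounds the total time during which the top eigenfunctions are unlearned. For fixed $A$, this time is nearly polynomial in $1/\sigma_k$, and it does not depend on $m$, $n$ or $\alpha$. The second inequality says that high frequencies cannot be learned without large weights or a large scale $\alpha$.

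For nonpolynomial $\sigma$, the operator $T_{K^\infty}$ is strictly positive (Bowman and Montúfar, 2022a, Appendix G). Caps form a VC class, so their indicators are totally bounded in $L^2(\rho)$. Hence $\omega_k\to0$.

Now take $\alpha=1$, so that $S$ does not grow with $m$. We have
$$\|r_t\|_2\le\|P_kr_t\|_2+\|(I-P_k)f^*\|_2+CS\omega_k .$$
Given $A$, choose $k$, then $\epsilon$, then $m$ and $n$. The test error becomes arbitrarily small at all times before $\tau_A$, outside a set whose measure does not depend on $m$ or $n$. The width need not grow with $n$.

In the NTK parameterization, (2) controls $\tau_A$, and no hypothesis on the trajectory remains.

**Corollary 3.4.** Let $\alpha=\sqrt m$. For every $\Gamma\ge1$ and $\epsilon,\delta\in(0,\frac12]$ there is $\Lambda=\Lambda(\sigma,B,d,\Gamma,\epsilon,\delta)$ with the following property. Let $m\ge\Lambda$ and $n\ge\Lambda m\log m$. For every $\rho$ and every $|f^*|\le B$, with probability at least $1-\delta$,
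$$\|P_kr_t\|_2\le\epsilon/\sqrt{\sigma_k}\quad\text{for all }k,$$
at all times $t\in[0,\Gamma m]$ outside a set of measure at most $\Lambda$.

The kernel prediction satisfies $\|P_ke^{-tT_{K^\infty}}r_0\|_2\le\|r_0\|_2/\sqrt{\sigma_kt}$. Thus the network agrees with it on the top eigenspaces for all but a vanishing fraction of $[0,\Gamma m]$. On this interval, (2) allows every unit to move a distance of order $\sqrt\Gamma$.

### 3.2 Overparameterized Regime

Here the data are arbitrary, subject to Assumption 2.1. Let $\lambda_n$ denote the least eigenvalue of an $n\times n$ matrix, and assume $\lambda_n(G^\infty)>0$.

**Theorem 3.5.** Let $\epsilon=\min\{\lambda_n(G^\infty),\frac12\}$ and $\beta=\beta(A,\epsilon)$. Let $m\ge d^3/\beta^2$ and $T=3\beta^{-1}\log m$. With probability at least $1-e^{-2Am}$ the following implication holds. If $\xi(t)\le A$ for all $t\le T$, then for all $t\ge0$,
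$$\lambda_n(G_t)\ge\beta/4,\qquad\|\hat r_t\|_{\mathbb R^n}\le e^{-\beta t/4}\|\hat r_0\|_{\mathbb R^n},$$
and $\theta_t$ converges to an interpolating network.

The proof is in Appendix E. The theorem includes $\alpha=1$ and allows any number of samples in any dimension. The width is polynomial in $d$ and in the guaranteed convergence time $1/\beta$. A Grönwall comparison with the infinite-width flow would require a width exponential in that time.

Some hypothesis on the weights is also necessary. Suppose $\|\hat r_t\|_{\mathbb R^n}\le e^{-\lambda t}\|\hat r_0\|_{\mathbb R^n}$. Summing (2) over intervals of length $1/\lambda$ gives
$$\|\theta_t-\theta_0\|^2/m\le C\|\hat r_0\|_{\mathbb R^n}^2/\lambda.$$
So, with high probability at large width, a width-independent exponential rate is equivalent to a width-independent bound on the mean squared weight.

Finally, fix the data and take $A=c\sqrt{\log m}$ with $m$ large. With probability at least $1-e^{-m}$, either the loss converges exponentially to zero or $\xi$ exceeds $c\sqrt{\log m}$.

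## 4 Conclusion and Future Directions

For activations satisfying (3), the analytical NTK constrains training even after the tangent kernel has moved by a large amount. Its eigenvalues bound those of the trained kernel from below, and they bound the time needed to learn the corresponding eigenfunctions. The loss in these bounds is governed by the growth of the mean squared weight.

The main open problem is to bound that growth a priori when $\alpha=1$. We have not optimized the exponent in $\beta$, and the identity does not cover tanh or the unsmoothed ReLU. Since the harmonicity of a unit uses only the norm of its input, deep networks with normalization layers are a natural next case.

# Appendix

## A The Jacobian of Training

We first prove Lemma 2.3 and then convert it into a bound on the law of $\theta_t$.

**Proof of Lemma 2.3.** Fix $x\in X$. Let $s=\langle u,\tilde x\rangle$ and $\psi(a,u)=a\sigma(s)$. Since $\|\tilde x\|^2=2$, equation (3) gives
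$$\Delta\psi+\big\langle\nabla(c_0a^2+c_1\|u\|^2),\nabla\psi\big\rangle=2a\big(\sigma''(s)+c_0\sigma(s)+c_1s\sigma'(s)\big)=0 .$$
Write $f_i=f(x_i;\cdot)$. Summing over the units yields $\Delta_{(a,U)}f_i=-\langle\nabla V,\nabla f_i\rangle$. Also $\partial_{b_0}^2f_i=0$.

The flow has vector field $F=-\frac1n\sum_i\hat r_iD\nabla f_i$. Here $D$ is diagonal, equal to $m/\alpha^2$ on $(a,U)$ and to $1$ on $b_0$. Since $\langle\nabla f_i,D\nabla f_i\rangle=K_t(x_i,x_i)$ and $V$ does not depend on $b_0$,
$$\operatorname{div}F=-\operatorname{tr}G_t+\frac1n\sum_i\hat r_i\langle\nabla V,D\nabla f_i\rangle=-\operatorname{tr}G_t-\partial_tV(\theta_t).$$
Liouville's formula states that $\log\det(\partial\theta_t/\partial\theta_0)=\int_0^t\operatorname{div}F(\theta_s)\,ds$. The claim follows. ∎

**Lemma A.1.** Let $C_1=c_1+|c_0|+2$. For each fixed $t$ and each Borel set $\mathcal B$ of parameters,
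$$\mathbb P(t<\tau_A,\ \theta_t\in\mathcal B)\le e^{C_1Am}\gamma(\mathcal B).$$

**Proof.** Let $\Omega$ be the set of initial points in this event, and put $W=V+\frac12\|\theta\|^2$. On $\Omega$ we have $\xi(0),\xi(t)\le A$. Because $c_1\ge0$,
$$W(\theta_t)-W(\theta_0)+\int_0^t\operatorname{tr}G_s\,ds\le C_1Am .$$
The map $\theta_0\mapsto\theta_t$ is smooth and injective, and it sends $\Omega$ into $\mathcal B$. By the change of variables formula and Lemma 2.3,
$$\gamma(\mathcal B)\ge\int_\Omega\exp\Big(W(\theta_0)-W(\theta_t)-\int_0^t\operatorname{tr}G_s\,ds\Big)d\gamma(\theta_0)\ge e^{-C_1Am}\gamma(\Omega).\qquad∎$$

## B A Dimension-Free Small-Ball Estimate

For $\nu\in\mathcal M$ define
$$h_\nu(u)=\int\sigma(\langle u,\tilde x\rangle)\,d\nu(x),\qquad\|h\|_\gamma^2=\int h^2d\gamma,\qquad\|h\|_U^2=\frac1m\sum_jh(u_j)^2 .$$
The function $h_\nu$ is $C$-Lipschitz, and
$$K_t^{\rm out}[\nu]=\nu(X)^2+\|h_\nu\|_{U_t}^2. \tag{5}$$
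Under $\gamma$ we have $\langle u,\tilde x\rangle\sim N(0,2)$ for every $x$. Minkowski's inequality therefore gives $\|h_\nu\|_{L^4(\gamma)}\le C$.

This section has three steps:

- Relate $K^\infty[\nu]$ to $\|h_\nu\|_\gamma$.
- Recall a Cartan-type bound in one complex variable.
- Apply it on random circles, to show that $h_\nu$ is rarely very small.

**Lemma B.1.** For $\nu\in\mathcal M$ we have $K^\infty[\nu]\le\nu(X)^2+C\|h_\nu\|_\gamma$.

**Proof.** By definition, $K^\infty[\nu]=\nu(X)^2+\|h_\nu\|_\gamma^2+\int\|\nabla h_\nu\|^2d\gamma$. Gaussian integration by parts gives
$$\int\|\nabla h_\nu\|^2d\gamma=\int h_\nu\,\big(\langle u,\nabla h_\nu\rangle-\Delta h_\nu\big)\,d\gamma .$$
The bracket is the $\nu$-integral of $s\sigma'(s)-2\sigma''(s)$ at $s=\langle u,\tilde x\rangle$. Its $L^2(\gamma)$ norm is thus at most $C$. Now use Cauchy–Schwarz and $\|h_\nu\|_\gamma\le C$. ∎

**Lemma B.2.** Let $g$ be holomorphic on the strip $|\operatorname{Im}\varphi|<\frac14$, with $|g|\le1$ and $|g(0)|\ge e^{-N}$, where $N\ge1$. If $E\subset[0,\frac\pi2]$ has Lebesgue measure $\ell\in(0,1]$, then
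$$\sup_E|g|\ge\exp\big(-CN\log(2N/\ell)\big).$$

**Proof.** The map $z=\tanh(\pi\varphi)$ takes the strip conformally onto the unit disc and fixes $0$. It takes $E$ to a set $E'\subset[0,r]$ of measure $\ell'\ge c\ell$, where $r=\tanh(\pi^2/2)<1$. Regard $g$ as a function on the disc, with zeros $z_i$. Factoring out its Blaschke product gives
$$-\log|g(z)|=H(z)+\sum_i\log\Big|\frac{1-\bar z_iz}{z-z_i}\Big| ,$$
where $H$ is harmonic and every term is nonnegative. At $z=0$ the total is at most $N$.

Put $r'=(1+r)/2$. The number $J$ of zeros with $|z_i|\le r'$ is at most $N/\log(1/r')\le CN$. The remaining terms, including $H$, sum to a nonnegative harmonic function on $|z|<r'$. By Harnack's inequality, this sum is at most $CN$ on $|z|\le r$.

Some $z\in E'$ has distance at least $\ell'/(4J+4)$ from each of the $J$ zeros, since the excluded real points have measure less than $\ell'$. At this point,
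$$-\log|g(z)|\le CN+J\log\big((8J+8)/\ell'\big)\le CN\log(2N/\ell).\qquad∎$$

**Lemma B.3.** Let $\mu,q\in(0,\frac12]$ and $N=\log\frac1{\mu q}$. If $\nu\in\mathcal M$ and $\|h_\nu\|_\gamma\ge\mu$, then
$$\gamma\Big(|h_\nu|\le\exp\big(-CN\log(N/q)\big)\Big)\le q .$$

**Proof.** Write $h=h_\nu$. Suppose that $E=\{|h|\le\eta\}$ has $\gamma(E)>q$. We will bound $\eta$ from below.

Let $F=\{|h|\ge\mu/2\}$. Cauchy–Schwarz gives $\mu^2\le\mu^2/4+C\gamma(F)^{1/2}$. Hence $\gamma(F)\ge c\mu^4$, and $\log(1/\gamma(F))\le CN$.

*Step 1: circles that meet both sets.* Let $u,v$ be independent standard Gaussian vectors, and put $u_\varphi=v\cos\varphi+u\sin\varphi$. Let $\mathsf P_\varrho$ be the Ornstein–Uhlenbeck operator with correlation $\varrho\in[0,1]$. The hypercontractive inequality of Nelson (1973) states that $\|\mathsf P_\varrho g\|_{L^2(\gamma)}\le\|g\|_{L^{1+\varrho^2}(\gamma)}$. It implies
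$$\|\mathsf P_\varrho1_F-\gamma(F)\|_\gamma^2\le\gamma(F)^{2/(1+\varrho^2)}-\gamma(F)^2\le\gamma(F)^2\big(\gamma(F)^{-2\varrho^2}-1\big).$$
The right side is at most $\gamma(F)^2q/4$ whenever $\varrho\le\varrho_0:=c\sqrt{q/N}$.

For $\varphi\in I:=[\frac\pi2-\varrho_0,\frac\pi2]$ we have $0\le\cos\varphi\le\varrho_0$. Therefore
$$\mathbb P(u_\varphi\in E,\ v\in F)=\int_E\mathsf P_{\cos\varphi}1_F\,d\gamma\ge\gamma(F)\Big(\gamma(E)-\tfrac12\sqrt{q\gamma(E)}\Big)\ge\frac{q\gamma(F)}2 .$$
Let $Y\in[0,1]$ be the fraction of $\varphi\in I$ for which $u_\varphi\in E$. Averaging over $I$ gives $\mathbb E[Y1_F(v)]\ge q\gamma(F)/2$. Hence
$$\mathbb P(v\in F,\ Y\ge q/4)\ge q\gamma(F)/4. \tag{6}$$

*Step 2: a bound in the strip.* The function $g(\varphi)=h(u_\varphi)$ is entire. For $x\in X$ let $Z_x=(\langle v,\tilde x\rangle,\langle u,\tilde x\rangle)$, which has law $N(0,2I_2)$. When $|\operatorname{Im}\varphi|\le\frac14$,
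$$|\langle u_\varphi,\tilde x\rangle|\le C\|Z_x\|,\qquad\big(\operatorname{Im}\langle u_\varphi,\tilde x\rangle\big)^2\le\sinh^2(\tfrac14)\|Z_x\|^2\le\|Z_x\|^2/8 .$$
Let $M$ be the supremum of $|g|$ on the strip. Assumption 2.2 yields
$$\mathbb EM\le C\int\mathbb E\big[(1+\|Z_x\|)e^{\|Z_x\|^2/8}\big]\,d|\nu|(x)\le C .$$
By Markov's inequality, $M\le C/(q\gamma(F))\le e^{CN}$ outside an event of probability at most $q\gamma(F)/8$.

*Step 3: conclusion.* By (6) and Step 2, there is a pair $(u,v)$ with three properties: $|g(0)|\ge\mu/2$, $M\le e^{CN}$, and $|g|\le\eta$ on a subset of $I$ of measure at least $q\varrho_0/4$. Apply Lemma B.2 to $g/M$, with $CN$ in place of $N$. Since $M\ge\mu/2$,
$$\eta\ge\frac\mu2\exp\Big(-CN\log\frac{CN}{q\varrho_0}\Big)\ge\exp\big(-CN\log(N/q)\big).$$
Enlarging $C$ proves the lemma. ∎

## C Proof of Theorem 3.1

We first bound the Gaussian measure of the configurations with a degenerate kernel. Lemma A.1 then shows that the trajectory avoids them.

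**Lemma C.1.** Let $R\ge1$, $q\in(0,\frac12]$ and $0<\eta\le\mu\le\frac12$. Suppose that $\gamma(|h_\nu|\le\eta)\le q$ for every $\nu\in\mathcal M$ with $\|h_\nu\|_\gamma\ge\mu$. Then there is a closed set $\mathcal B$ of hidden weight matrices with
$$\gamma(\mathcal B)\le\exp(CdR^3\eta^{-3})\,(4q)^{m/2}$$
that contains every $U$ with $\|U\|^2\le mR^2$ for which some $\nu\in\mathcal M$ satisfies
$$\|h_\nu\|_\gamma\ge2\mu\quad\text{and}\quad\|h_\nu\|_U\le\eta/4.$$

**Proof.** We use Maurey's sampling method (Pisier, 1981). Fix such $U$ and $\nu$. The measure $\nu$ is the expectation of a random element of $\{0\}\cup\{\pm\delta_x:x\in X\}$. Let $\nu'$ be the average of $J$ independent copies. Since $\|h_{\delta_x}\|_\gamma^2+\|h_{\delta_x}\|_U^2\le CR^2$,
$$\mathbb E\big[\|h_\nu-h_{\nu'}\|_\gamma^2+\|h_\nu-h_{\nu'}\|_U^2\big]\le CR^2/J .$$
With $J=\lceil CR^2/\eta^2\rceil$, some realization has both errors at most $\eta/8$.

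Move its atoms to a fixed $(c\eta/R)$-net of $X$, which has at most $(CR/\eta)^d$ points. This adds at most $\eta/8$ to each error. The resulting measure $\nu''$ belongs to a family $\mathcal N\subset\mathcal M$ that does not depend on $U$ or $\nu$, and
$$\log|\mathcal N|\le CJd\log(CR/\eta)\le CdR^3\eta^{-3}.$$
It satisfies $\|h_{\nu''}\|_\gamma\ge\mu$ and $\|h_{\nu''}\|_U\le\eta/2$.

Let $\mathcal B$ be the union of the sets $\{U:\|h_{\nu''}\|_U\le\eta/2\}$ over all $\nu''\in\mathcal N$ with $\|h_{\nu''}\|_\gamma\ge\mu$. In each of these sets, at least $m/2$ rows satisfy $|h_{\nu''}(u_j)|\le\eta$. The rows are independent under $\gamma$, so each set has measure at most $2^mq^{m/2}$. ∎

**Proof of Theorem 3.1.**

*Step 1: parameters.* By Lemma B.1 we may choose $\mu=c\epsilon\le\frac12$ so that
$$K^\infty[\nu]\ge\epsilon\quad\Longrightarrow\quad\nu(X)^2\ge\epsilon/2\ \text{ or }\ \|h_\nu\|_\gamma\ge2\mu. \tag{7}$$
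Put $q=e^{-C_2A}$, with $C_2$ fixed in Step 4, and put
$$\eta=\exp\big(-C_3L(A+\log L)\big).$$
Take $C_3$ large in terms of $C_2$, and let $C_*=4C_3$, so that $\beta=\eta^4$. The quantity $\log\frac1{\mu q}$ is at most a constant multiple of $L$. Lemma B.3 therefore verifies the hypothesis of Lemma C.1. We also have $\beta\le\min\{\epsilon/2,\eta^2/64\}$. The condition on the width implies that $d$, $A$ and $\eta^{-2}$ are all at most $m$.

*Step 2: norm bounds.* By the Chernoff bound for a chi-squared variable, with probability at least $1-e^{-3Am}$,
$$\|U_0\|^2\le2m(d+1)+12Am .$$
We work on this event. With $R^2=C(d+A)$,
$$\xi(t)\le A\quad\Longrightarrow\quad\|\theta_t\|^2\le mR^2. \tag{8}$$
If $\xi(0)>A$, then $\tau_A=0$ and there is nothing to prove. Otherwise (8) and the linear growth of $\sigma$ give
$$\|\hat r_0\|_{\mathbb R^n}\le C\sqrt m\,R^2. \tag{9}$$
For large $C_3$ we have $CdR^3\eta^{-3}\le d^3\eta^{-4}\le m$. So the set $\mathcal B$ of Lemma C.1 satisfies $\gamma(\mathcal B)\le e^m(4q)^{m/2}$.

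*Step 3: a grid of times.* By (4), $\tau_A\le Am$. Place a grid on $[0,Am]$, starting at $0$, with spacing $c\eta^2/(mR^4)$. It has at most $Cm^6$ points, where $C$ does not depend on $C_2$ or $C_3$.

Let $t<\tau_A$, and let $s\le t$ be the preceding grid point. By (2) and (9), for every $\nu\in\mathcal M$,
$$\big|\|h_\nu\|_{U_t}-\|h_\nu\|_{U_s}\big|\le C\|U_t-U_s\|/\sqrt m\le\eta/8 .$$
Consequently, if some $\nu\in\mathcal M$ has $\|h_\nu\|_\gamma\ge2\mu$ and $\|h_\nu\|_{U_t}\le\eta/8$, then $s<\tau_A$ and $U_s\in\mathcal B$.

*Step 4: change of measure.* By Lemma A.1, the probability that $s<\tau_A$ and $U_s\in\mathcal B$ for some grid point $s$ is at most
$$Cm^6\,e^{C_1Am}\,e^m\,(4e^{-C_2A})^{m/2}.$$
Choose $C_2$ so that this is at most $e^{-3Am}$ for all $A,m\ge1$. The total failure probability is then at most $2e^{-3Am}\le e^{-2Am}$.

Outside the failure event, let $t<\tau_A$ and $K^\infty[\nu]\ge\epsilon$. By (7) and Step 3, either $\nu(X)^2\ge\epsilon/2$ or $\|h_\nu\|_{U_t}>\eta/8$. In both cases (5) gives $K_t^{\rm out}[\nu]\ge\beta$. Finally, $K_t-K_t^{\rm out}$ is a positive semidefinite kernel. ∎

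In what follows, the event of Theorem 3.1 is understood to include (8), and also (9) when $\xi(0)\le A$.

## D Underparameterized Regime

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K^\infty$, and write $K_x=K^\infty(\cdot,x)$. Note that $\|K_x\|_{\mathcal H}\le C$. For bounded measurable $g$ define the seminorm
$$\mathcal D(g)=\Big\|\frac1n\sum_ig(x_i)K_{x_i}-\int g(x)K_x\,d\rho(x)\Big\|_{\mathcal H}.$$

**Lemma D.1.** With probability at least $1-\delta$,
$$\mathcal D(f^*)+\sup_{Q\text{ a cap}}\mathcal D(1_Q)\le C\sqrt{d\log(2n/\delta)/n}.$$

**Proof.** Independence gives $\mathbb E\mathcal D(f^*)\le C/\sqrt n$. By symmetrization with independent random signs $s_i$,
$$\mathbb E\sup_Q\mathcal D(1_Q)\le2\,\mathbb E\sup_Q\Big\|\frac1n\sum_is_i1_Q(x_i)K_{x_i}\Big\|_{\mathcal H}.$$
Condition on the inputs. By Sauer's lemma, the supremum ranges over at most $(n+1)^{d+1}$ distinct terms. Each has mean at most $C/\sqrt n$. By the bounded differences inequality, each is $C/\sqrt n$-subgaussian about its mean. The expected supremum is thus at most $C\sqrt{d\log(2n)/n}$.

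Changing one input changes the quantity in the lemma by at most $C/n$. A second application of the bounded differences inequality finishes the proof. ∎

**Proof of Theorem 3.3.** Work on the events of Theorem 3.1 and Lemma D.1. Let $Y=\|\hat r_0\|_{\mathbb R^n}$ and
$$\mathcal E=\{t<\tau_A:\ \langle\hat r_t,G^\infty\hat r_t\rangle_{\mathbb R^n}>\epsilon Y^2\}.$$
If $Y=0$, this set is empty. Otherwise the measure $\nu_t=\frac1{nY}\sum_i(\hat r_t)_i\delta_{x_i}$ lies in $\mathcal M$, because the loss is nonincreasing. For $t\in\mathcal E$ we have $K^\infty[\nu_t]>\epsilon$, so (1) and Theorem 3.1 give
$$-\partial_t\Phi=Y^2K_t[\nu_t]\ge\beta Y^2 .$$
Since $\Phi(\theta_0)=Y^2/2$, the measure of $\mathcal E$ is at most $1/\beta$.

We next pass from the sample to the population. Each unit can be written as
$$\sigma(\langle w,x\rangle+b)=\sigma(b-\|w\|)+\int_{-\|w\|}^{\|w\|}\sigma'(b+s)\,1\{\langle w,x\rangle>s\}\,ds .$$
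The constant function $1$ is itself the indicator of a cap. For $t<\tau_A$, (8) therefore shows that $f_t-b_0(t)$ is a signed mixture of cap indicators, of total weight at most
$$\frac{C\alpha}m\sum_j|a_j|(1+\|u_j\|)\le C\alpha(d+A).$$
Comparing with the training residual gives $|b_0(t)|\le Y+B+C\alpha(d+A)$. Hence $f_t$ is such a mixture, of total weight at most $CS$. It follows that
$$\|(I-P_k)f_t\|_2\le CS\omega_k,\qquad\mathcal D(r_t)\le CS\sqrt{d\log(2n/\delta)/n}.$$

Finally, the reproducing property gives
$$\sqrt{\sigma_k}\,\|P_kr_t\|_2\le\Big\|\int r_t(x)K_x\,d\rho(x)\Big\|_{\mathcal H}\le\langle\hat r_t,G^\infty\hat r_t\rangle_{\mathbb R^n}^{1/2}+\mathcal D(r_t).$$
For $t\notin\mathcal E$, the first term on the right is at most $\sqrt\epsilon\,Y$. ∎

**Proof of Corollary 3.4.** The outer weights are independent and centered, so $\mathbb E\|\hat r_0\|_{\mathbb R^n}^2\le C$. Also $\mathbb E\|\theta_0\|^2\le Cmd$. By Markov's inequality, with probability at least $1-\delta/3$,
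$$\|\hat r_0\|_{\mathbb R^n}^2\le C/\delta,\qquad\|\theta_0\|^2\le Cmd/\delta .$$
On this event, (2) gives $\|\theta_t\|^2\le Cm(d+\Gamma)/\delta$ for all $t\le\Gamma m$. By (4), the choice $A=C\Gamma(d+\Gamma)/\delta$ ensures that $\tau_A>\Gamma m$.

Apply Theorem 3.3 with this $A$, with $c\delta\epsilon^2$ in place of $\epsilon$, and with $\delta/3$ in place of $\delta$. The first term in its parentheses is at most $\epsilon/2$. We have $S\le C(d+A)\sqrt m$, so the second term is at most $\epsilon/2$ when $n\ge\Lambda m\log m$ and $\Lambda$ is large. Enlarge $\Lambda$ so that also $\Lambda\ge d^3/\beta(A,c\delta\epsilon^2)$ and $e^{-2A\Lambda}\le\delta/3$. ∎

## E Proof of Theorem 3.5

Theorem 3.1 controls the kernel until time $T$. By then the loss is so small that the remaining motion cannot damage it.

Work on the event of Theorem 3.1, and suppose that $\xi\le A$ on $[0,T]$. Since $m\ge\beta^{-2}\ge e^{2C_*}$, we may assume that $m$ exceeds any fixed constant. By (4) and (8),
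$$\int_0^T\operatorname{tr}G_s\,ds\le C(d+A)\beta^{-1}\log m\le CA\sqrt m\log m<Am .$$
Hence $\tau_A\ge T$.

If $\|v\|_{\mathbb R^n}=1$, then $\nu=\frac1n\sum_iv_i\delta_{x_i}$ lies in $\mathcal M$, and $K^\infty[\nu]=\langle v,G^\infty v\rangle_{\mathbb R^n}\ge\epsilon$. Theorem 3.1 and continuity give $\lambda_n(G_t^{\rm out})\ge\beta$ on $[0,T]$. Using (9) and $R^2\le Cm$, we obtain
$$\|\hat r_T\|_{\mathbb R^n}\le e^{-\beta T}\|\hat r_0\|_{\mathbb R^n}\le Cm^{-3/2}\le C\beta/m. \tag{10}$$

Let $T'\in(T,\infty]$ be the first time after $T$ at which $\lambda_n(G_t^{\rm out})=\beta/4$. On $[T,T')$ we have $-\partial_t\Phi\ge\beta\Phi/2$. By (1),
$$\frac{\|\partial_t\theta_t\|}{\sqrt m}\le\sqrt{-\partial_t\Phi}\le\frac{-\partial_t\Phi}{\sqrt{\beta\Phi/2}} .$$
(If $\Phi$ vanishes, the flow is stationary.) Integrating and using (10),
$$\frac1{\sqrt m}\int_T^{T'}\|\partial_t\theta_t\|\,dt\le\frac{2\|\hat r_T\|_{\mathbb R^n}}{\sqrt\beta}\le\frac{C\sqrt\beta}m. \tag{11}$$

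By (5), $\lambda_n(G^{\rm out})^{1/2}$ is a $C$-Lipschitz function of $U/\sqrt m$. It therefore stays above $(1-C/m)\sqrt\beta\ge\frac34\sqrt\beta$ on $[T,T')$. This forces $T'=\infty$.

Thus $\lambda_n(G_t)\ge\beta/4$ for all $t\ge0$, which gives the exponential decay of $\hat r_t$. By (11) the trajectory has finite length, so it converges, and its limit has zero loss. ∎
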